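# Uniform recovery by $\ell_1$ minimization – large deviations at two speeds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an $m\times n$ Gaussian linear system with a sparse solution, where $m$ is proportional to $n$. For one fixed solution, Stojnic showed that the two tails of the $\ell_1$ phase transition, failure below the sparsity threshold and success above it, decay exponentially in $n$ and share one rate formula. We ask whether this symmetry survives when $\ell_1$ has to recover all solutions with a given support (the sectional transition) or with a given sparsity (the strong transition). We prove that the two tails then have different speeds. At a linear distance below the threshold, failure has probability $e^{-\Theta(n)}$. At a linear distance above it, success has probability at most $e^{-cn^2}$, even if $cn$ further equations may be designed after the matrix has been seen. The speed $n^2$ is exact up to the sparsity at which recovery becomes impossible for every matrix. In the sectional case we also find the leading term of the rate near that endpoint. In geometric terms, a Gaussian polytope with $n$ vertices in $\mathbb R^m$ is $k$-neighborly with probability $e^{-\Theta(n^2)}$ whenever $k$ lies between its typical neighborliness and $m/2$, at a linear distance from both. The proofs do not require the locations of the thresholds.

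**Index Terms: $\ell_1$ minimization; strong and sectional thresholds; large deviations; neighborly polytopes.**

## 1 Introduction

Let $A$ be an $m\times n$ matrix with $m<n$, and let $\tilde x\in\mathbb R^n$ be $k$-sparse, meaning that at most $k$ of its entries are nonzero. The standard way to reconstruct $\tilde x$ from $y=A\tilde x$ is the linear program
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y. \tag{1}$$
We say that $\tilde x$ is *recovered* if it is the unique minimizer. Throughout, $\alpha\in(0,1)$ is fixed, $m=\lfloor\alpha n\rfloor$, and $A$ has independent standard normal entries.

In this regime (1) tolerates a sparsity proportional to $n$ [3, 7]. The constant of proportionality depends on what is demanded. The *weak* problem concerns one vector, the *sectional* problem all vectors on one support, and the *strong* problem all $k$-sparse vectors. The weak problem asks whether $\ker A$ meets a convex cone, and it is well understood [1, 7, 18, 20, 24]. The other two involve unions of exponentially many cones. Bounds on their thresholds were obtained in [7, 20, 21, 22].

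Our starting point is Stojnic's large deviation analysis of the weak problem [23]. It treats the *upper tail*, which is failure where success is typical, and the *lower tail*, which is success where failure is typical. Both decay exponentially in $n$, and one formula gives both rates. We ask whether the two tails of the sectional and strong transitions also mirror each other.

They do not. With $k_*$ denoting the relevant median threshold, the answer is as follows.

| transition | failure, $\varepsilon n\le k\le k_*-\varepsilon n$ | success, $k_*+\varepsilon n\le k\le(\beta_{\max}-\varepsilon)n$ | $\beta_{\max}$ |
|---|---|---|---|
| weak [23] | $e^{-\Theta(n)}$ | $e^{-\Theta(n)}$ | $\alpha$ |
| sectional (Theorem 5) | $e^{-\Theta(n)}$ | $e^{-\Theta(n^2)}$ | $\alpha$ |
| strong (Theorem 5) | $e^{-\Theta(n)}$ | $e^{-\Theta(n^2)}$ | the optimum over all matrices |
| strong, nonnegative (Theorem 7) | $e^{-\Theta(n)}$ | $e^{-\Theta(n^2)}$ | $\alpha/2$ |

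In the sectional and nonnegative cases, the range of $k$ in the success column is nonempty for every $\alpha$ and small $\varepsilon$. In the signed strong case it is nonempty only if some matrices outperform Gaussian ones, which we do not decide. The upper bound $e^{-cn^2}$ holds in every case. To our knowledge, earlier upper bounds on these success probabilities were of the form $e^{-cn}$, as obtained from [22] or [23].

The closest precedent comes from spin glasses. Confirming a prediction of [15], Huang and Sellke [13] proved a change of speed from $N$ to $N^2$ for the ground state energy of spherical models. Their proof uses exponentially many nearly orthogonal near-optimizers (see also [5]), and we owe that idea to them. Their near-optimizers come from the Parisi variational problem, which we do not use. Instead we adapt Chatterjee's proof of disorder chaos [4] to the min–max quantity $\min_w\|Aw\|$. We then have to pass from approximate null vectors to exact ones, and to deal with vectors that have large coordinates.

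Section 2 fixes the definitions and recalls what we need. Section 3 treats both tails for general vectors. Sections 4 and 5 do the same for nonnegative vectors and Gaussian polytopes.

## 2 Phase transitions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\Pi_V$ for the orthogonal projection onto $V$, and $\mathbf 1$ for the all-ones vector. Constants never depend on $n$ or $k$, and $n$ is always large in terms of the constants.

We first recall the result for the weak problem. Put
$$\xi_\alpha(\beta)=\frac{(1-\beta)e^{-q(\beta)^2}}{\alpha\sqrt\pi\,q(\beta)},\qquad q(\beta)=\operatorname{erfinv}\Big(\frac{1-\alpha}{1-\beta}\Big).$$

**Theorem 1** ([23]; for the threshold see also [7, 20]). *Let $0<\beta<\alpha$, and fix a vector with $\lfloor\beta n\rfloor$ nonzero entries. Define $\beta_w\in(0,\alpha)$ and $\beta_0<\alpha$ by $\xi_\alpha(\beta_w)=1$ and $(\alpha-\beta)\xi_\alpha(\beta_0)=\alpha-\beta_0$. The probability of failure if $\beta<\beta_w$, and the probability of recovery if $\beta>\beta_w$, is exponentially small and equals $e^{nI_{ldp}+o(n)}$, where*
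$$I_{ldp}=\alpha\log\frac{q(\beta_w)}{q(\beta_0)}+(1-\beta)\log\frac{1-\beta}{1-\beta_w}+\beta\log\frac{(\alpha-\beta)(1-\beta_0)}{(\alpha-\beta_0)(1-\beta_w)}.$$

We treat the sectional and strong problems together. In the sectional case the support is $\{1,\dots,k\}$, and we set $\sigma_k(w)=\sum_{i>k}|w_i|$. In the strong case $\sigma_k(w)$ is the sum of the $n-k$ smallest of the $|w_i|$. For $k\ge n$ we set $\sigma_k=0$. In both cases let
$$f_k(w)=\|w\|_1-2\sigma_k(w),\qquad F_k=\{w\ne0:\ f_k(w)\ge0\}.$$
The sets $F_k$ increase with $k$. The function $f_k$ is a maximum of functions $\|w_S\|_1-\|w_{S^c}\|_1$, so
$$|f_k(v)-f_k(w)|\le\|v-w\|_1\le\sqrt n\,\|v-w\|. \tag{2}$$

**Theorem 2** (Null space criterion; see [10, Section 4.1]). *The program (1) recovers every vector of the class under consideration if and only if $\ker A\cap F_k=\emptyset$.*

Accordingly we define
$$P_{err}(k)=P(\ker A\cap F_k\ne\emptyset),\qquad P_{cor}(k)=1-P_{err}(k),\qquad k_*=\min\{k:P_{err}(k)\ge1/2\}.$$
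By [3, 7] and Theorem 1,
$$0<\liminf k_*/n\le\limsup k_*/n\le\beta_w<\alpha. \tag{3}$$
We will not need convergence of $k_*/n$.

### 2.1 Properties of the Gaussian null space

We use four standard facts; see [6, 16] for the first three.

**(F1)** If $\Phi$ is 1-Lipschitz for $\|\cdot\|_F$, then $P(\Phi(A)\le E\Phi(A)-t)\le e^{-t^2/2}$ for $t\ge0$. If $P(A\in\mathcal W)\ge1/2$, then the Frobenius distance from $A$ to $\mathcal W$ is at least $t$ with probability at most $e^{-t^2/2}$.

**(F2)** We have $E\|A\|\le2\sqrt n$ and $P(\|A\|>4\sqrt n)\le e^{-2n}$. The $m$-th singular value satisfies $P(s_m(A)\le\sqrt n-\sqrt m-t)\le e^{-t^2/2}$.

**(F3)** For $0<s\le1$, a subset of the unit ball of $\mathbb R^d$ has an $s$-net with at most $(3/s)^d$ points. Hence a cap of Euclidean radius $s$ on $S^{d-1}$ has measure at least $(s/3)^d$.

**(F4)** For fixed $M$, we have $P(\|A-M\|\le4\sqrt n)\ge\frac12e^{-\|M\|_F^2/2}$. This follows from (F2) by averaging the Gaussian density at $M+X$ and $M-X$. It also applies to submatrices of $A$.

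Let $0<\gamma\le\min(\alpha,1-\alpha)/5$ and $a\in(0,1)$. Let $\mathcal G$ be the event that $\|A\|\le4\sqrt n$ and the following two properties hold.

**(G1)** $\|Av\|\ge a\sqrt n\|v\|$ for every $v$ with at most $m-\gamma n$ nonzero entries.

**(G2)** For every index set $I$ with $|I|\ge m+\gamma n+1$ and every $y\in\mathbb R^m$, there is $v\perp\mathbf 1$ supported on $I$ with $Av=y$ and $a\sqrt n\|v\|\le\|y\|$.

Together these bound the least singular values of at most $2^{n+1}$ standard Gaussian $N\times d$ matrices with $d+\gamma n\le N\le n$. Suppose that such a matrix has norm at most $4\sqrt n$ and least singular value below $a\sqrt n$. Then it maps some point of a fixed $(a/4)$-net of the sphere into the ball of radius $2a\sqrt n$. This ball has Gaussian measure at most $(4ea^2n/N)^{N/2}\le(4a/\sqrt\gamma)^N$. A union bound gives
$$P(\mathcal G^c)\le e^{-2n}+2(96/\sqrt\gamma)^na^{\gamma n}.$$
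We fix $a=a(\gamma)$ so that $P(\mathcal G^c)\le e^{-n}$.

On $\mathcal G$, let $w\in\ker A$ be a unit vector, and let $I$ index its $\lfloor m-\gamma n\rfloor$ entries of largest modulus. By (G1), $a\|w_I\|\le4\|w_{I^c}\|$, so $\|w_{I^c}\|\ge a/5$. Therefore
$$|w_i|\ge\frac a{5\sqrt n}\quad(i\in I),\qquad\|w\|_1\ge\frac{a\alpha}{10}\sqrt n. \tag{4}$$
This is an elementary instance of the delocalization phenomena in [14, 19].

## 3 Large deviations

An event of probability greater than $e^{-cn^2}$ comes within Frobenius distance $\sqrt{2c}\,n$ of any set of matrices of probability $1/2$. For small $c$, a perturbation of that size is the sum of a matrix of small rank and a matrix of small operator norm. We will show that such a sum cannot repair a typical failure. The part of small rank is the main difficulty, and we begin with it.

### 3.1 Approximate null vectors in symmetric sets

Call a nonempty compact subset $T$ of the unit ball *$L$-spread* if it is invariant under a finite group $\Gamma\subset O(n)$ such that
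$$\frac1{|\Gamma|}\sum_{O\in\Gamma}\exp\big(n\langle Ow,w'\rangle^2/L\big)\le2\qquad\text{for all }w,w'\in T. \tag{5}$$
Put $\Phi(A)=\min_{w\in T}\|Aw\|$. In this subsection $T$ is $L$-spread, $\eta\in(0,1)$, and $E\Phi(A)\le\eta\sqrt n$. We look for approximate null vectors in $T$ that are nearly orthogonal to a prescribed subspace, which may depend on $A$.

#### 3.1.1 A Gibbs measure

Take an $(\eta/4)$-net of $T$ as in (F3), and let $\mu$ be the $\Gamma$-average of the uniform measure on it. Then $\mu$ is $\Gamma$-invariant, and every closed ball of radius $\eta/4$ centered in $T$ has mass at least $(\eta/12)^n$.

Let $\nu$ be the uniform measure on $S^{m-1}$, and set
$$b=\frac2\eta\log\frac{36}\eta,\qquad\psi(y)=\int e^{b\sqrt n\langle\lambda,y\rangle}\,d\nu(\lambda).$$
Integrating over a cap of radius 1 gives the first of the bounds
$$3^{-n}e^{b\sqrt n\|y\|/2}\le\psi(y)\le e^{b\sqrt n\|y\|}. \tag{6}$$
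Define the probability measure
$$d\mu_A(w)=\frac{d\mu(w)}{Z(A)\psi(Aw)},\qquad Z(A)=\int\frac{d\mu(w)}{\psi(Aw)}.$$
The ball around a minimizer of $\|Aw\|$ shows that
$$Z(A)\ge(\eta/12)^n\exp\big(-b\sqrt n\,(\Phi(A)+\eta\|A\|/4)\big).$$
By Jensen's inequality, $\int\log\psi(Aw)\,d\mu_A\le-\log Z(A)$. Combining this with (6) gives $\int\|Aw\|\,d\mu_A\le2\Phi(A)+\eta\|A\|/2+\eta\sqrt n$. Hence
$$E\int\|Aw\|\,d\mu_A(w)\le4\eta\sqrt n. \tag{7}$$

#### 3.1.2 Weakly correlated matrices

Following the scheme of [4, Section 2.3], we first compare the Gibbs measures of weakly correlated matrices. The differential inequality below is of the type introduced by Latała (see [25, Section 1.4]). Since $\|Aw\|$ is not a Gaussian process, we attach the dual variable $\lambda$ to each sample.

Let $\pi_A$ be the probability measure on pairs $\omega=(w,\lambda)$ whose density with respect to $\mu\otimes\nu$ is
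$$\varphi_A(w,\lambda)=\frac{e^{b\sqrt n\langle\lambda,Aw\rangle}}{Z(A)\,\psi(Aw)^2}.$$
Its first marginal is $\mu_A$. Given $A$, sample three pairs $\omega_i=(w_i,\lambda_i)$ as follows. Draw $\omega_0$ from $\pi_A$. Obtain $\omega_1$ by keeping $w_1=w_0$ and resampling $\lambda$ from its conditional law. Draw $\omega_2$ independently from $\pi_A$. Each $\omega_i$ has law $\pi_A$. Differentiating the three factors of $\varphi_A$ gives
$$\nabla_A\log\varphi_A(\omega_0)=b\sqrt n\;E\Big[\sum_{i=0}^2c_i\lambda_iw_i^T\ \Big|\ A,\omega_0\Big],\qquad(c_0,c_1,c_2)=(1,-2,1). \tag{8}$$

Under $E_\rho$, let $A,A'$ be jointly Gaussian standard matrices with entrywise correlation $\rho$. Given these matrices, sample the triples $(\omega_i)$ and $(\omega_j')$ independently, using $A$ and $A'$ respectively. Set
$$R_{ij}=n\big(\langle w_i,w_j'\rangle^2+\langle\lambda_i,\lambda_j'\rangle^2\big),\qquad R=R_{00}.$$
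All nine variables $R_{ij}$ have the same law.

We apply the Gaussian interpolation identity $\frac d{d\rho}E_\rho[f(A)g(A')]=E_\rho\langle\nabla f(A),\nabla g(A')\rangle$ to the two densities. They are smooth, and they and their derivatives grow at most exponentially. By (8), for $s\ge0$,
$$\partial_\rho E_\rho e^{sR}=b^2n\sum_{i,j}c_ic_j\,E_\rho\big[e^{sR}\langle w_i,w_j'\rangle\langle\lambda_i,\lambda_j'\rangle\big]\le\frac{b^2}2\sum_{i,j}|c_ic_j|\,E_\rho[e^{sR}R_{ij}].$$
Hölder's inequality gives $E_\rho[R^lR_{ij}]\le E_\rho R^{l+1}$ for each $l\ge0$. Expanding the exponential, we obtain
$$\partial_\rho E_\rho e^{sR}\le8b^2\,\partial_sE_\rho e^{sR}. \tag{9}$$

At $\rho=0$ the pairs $\omega_0,\omega_0'$ are independent. For $O\in\Gamma$ and $O'\in O(m)$, the matrix $O'AO^{-1}$ has the law of $A$. So the unconditional law of $\omega_0$ is invariant under $(w,\lambda)\mapsto(Ow,O'\lambda)$.

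Let $s_0=\min(1/(2L),\alpha/16)$, and average $e^{2s_0R}$ over independent uniform $O,O'$. The factor involving $w$ contributes at most 2, by (5). The factor involving $\lambda$ also contributes at most 2, because $2s_0n\le m/4$ and the even moments of $\sqrt m\langle O'\lambda,\lambda'\rangle$ are at most those of a standard normal. Thus $E_0e^{2s_0R}\le4$.

By (9), the function $\rho\mapsto E_\rho e^{(2s_0-8b^2\rho)R}$ is nonincreasing up to $\rho_0=s_0/(8b^2)$. Hence $E_{\rho_0}e^{s_0R}\le4$, and for every integer $p\ge1$,
$$E_{\rho_0}\langle w_0,w_0'\rangle^{2p}\le\frac{4\,p!}{(s_0n)^p}\le\Big(\frac{4p}{s_0n}\Big)^p. \tag{10}$$

#### 3.1.3 Strongly correlated matrices

Let $X(A)=\int w^{\otimes2p}d\mu_A(w)$, a tensor of Euclidean norm at most 1. Its Hermite expansion gives
$$M(\rho):=E_\rho\langle w_0,w_0'\rangle^{2p}=E_\rho\langle X(A),X(A')\rangle=\sum_{j\ge0}x_j\rho^j,\qquad x_j\ge0,\quad\sum_jx_j\le1.$$
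By Hölder's inequality, $M(\rho_0^\theta)\le M(\rho_0)^\theta$ for $0<\theta<1$.

Put $\tau=1-\eta^2/8$. Since $\rho_0<\tau^2$, we may define $\theta\in(0,1)$ by $\rho_0^\theta=\tau^2$. Let $B$ be an independent copy of $A$, and set
$$A_\tau=\tau A+\sqrt{1-\tau^2}\,B,\qquad\bar\mu_A=E_B\,\mu_{A_\tau},\qquad\bar X(A)=\int w^{\otimes2p}d\bar\mu_A(w).$$
The entries of $A_\tau-A$ have variance $\eta^2/4$, so $E\|A_\tau-A\|\le\eta\sqrt n$. By (7), $E\int\|Aw\|\,d\bar\mu_A\le5\eta\sqrt n$.

Now take $p=\lceil\delta n\rceil$, with $\delta>0$ to be chosen, and put $\kappa=(8\delta/s_0)^{\theta/2}$. By (10), $E\|\bar X\|^2=M(\tau^2)\le\kappa^{2p}$. Markov's inequality shows that, with probability at least $1-\frac18-\frac19>\frac34$,
$$\int\|Aw\|\,d\bar\mu_A\le40\eta\sqrt n\qquad\text{and}\qquad\|\bar X(A)\|\le3\kappa^p. \tag{11}$$

Fix $A$ satisfying (11). Let $V$ be any subspace of dimension at most $p$, and let $g$ be a standard Gaussian vector in $V$. Then
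$$(2p-1)!!\int\|\Pi_Vw\|^{2p}d\bar\mu_A=E_g\langle\bar X(A),g^{\otimes2p}\rangle\le3\kappa^pE\|g\|^{2p}\le3\kappa^p(3p)^p.$$
Since $(2p-1)!!\ge(p/e)^p$, it follows that
$$\bar\mu_A\{\|\Pi_Vw\|>\eta\}\le3\,(3e\kappa/\eta^2)^p.$$
The constants $s_0$ and $\theta$ do not depend on $\delta$, so the right side is below $1/2$ for small $\delta$. On the other hand, (11) gives $\bar\mu_A\{\|Aw\|>80\eta\sqrt n\}\le1/2$. We have reached the following statement.

**Theorem 3.** *For $L>0$ and $\eta\in(0,1)$ there is $\delta=\delta(\alpha,L,\eta)>0$ such that the following holds for large $n$. If $T$ is $L$-spread and $E\min_{w\in T}\|Aw\|\le\eta\sqrt n$, then with probability at least $3/4$, every subspace $V$ of dimension at most $\delta n$ admits a vector $w\in T$ with*
$$\|Aw\|\le80\eta\sqrt n,\qquad\|\Pi_Vw\|\le\eta.$$

*Proof.* On the event (11), for each $V$, the two exceptional sets above have total $\bar\mu_A$-mass less than 1. ∎

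### 3.2 Lower tail

Fix $\varepsilon\in(0,1)$, put $k'=k+\lceil\varepsilon n\rceil$, and assume for now that $k'<n$. We show that if failure at sparsity $k$ is not too unlikely, then success at sparsity $k'$ has probability at most $e^{-cn^2}$.

In this section $H=\mathbb R^n$. We keep the letter $H$ because Sections 3.2.2 and 3.2.3 will be reused with $H=\mathbf 1^\perp$. For an index set $J$, let $H_J=\{w\in H:w_J=0\}$. For small $r,\zeta>0$, define the compact set
$$T=\Big\{w\in H:\ \|w\|\le1,\ \ \|w\|_\infty\le\frac2{\sqrt{\zeta n}},\ \ \text{every }v\in H\text{ with }\|v-w\|<r\text{ lies in }F_{k'}\Big\}. \tag{12}$$
The constants will be chosen in the order $r,\eta,\zeta,\delta$.

#### 3.2.1 Flat vectors that fail with a margin

The set $T$ is invariant under the group of coordinate sign changes. For $w,w'\in T$ and a uniform $O$ in this group, $Y=\sqrt n\langle Ow,w'\rangle$ satisfies
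$$Ee^{tY}\le e^{8t^2/\zeta}\qquad(t\in\mathbb R), \tag{13}$$
by Hoeffding's lemma. Substitute $t=g\sqrt{\zeta/32}$ with $g$ standard normal, and average over $g$. This gives $Ee^{\zeta Y^2/64}\le\sqrt2$. So $T$, if nonempty, is $(64/\zeta)$-spread.

We next find $r=r(\alpha,\varepsilon)>0$ such that, for all sufficiently small $\zeta$,
$$P\big(\exists\,w\in\ker A,\ \exists\,J,\ |J|=\lfloor\zeta n\rfloor:\ \Pi_{H_J}w\in T\big)\ge\frac\varepsilon2\big(P_{err}(k)-e^{-n}\big). \tag{14}$$
Take $\gamma=\min(\alpha,1-\alpha)/5$ and $r=\varepsilon a\alpha/40$. Suppose that $\mathcal G$ holds and that $w\in\ker A\cap F_k$ is a unit vector.

In the strong case, $\sigma_{k'}(w)\le\frac{n-k'}{n-k}\sigma_k(w)\le(1-\varepsilon)\sigma_k(w)$. In the sectional case, apply an independent uniform permutation to the last $n-k$ columns of $A$ and to the corresponding entries of $w$. This preserves the law of $A$, and the same inequality now holds in expectation over the permutation. By Markov's inequality, $\sigma_{k'}(w)\le(1-\varepsilon/2)\sigma_k(w)$ with probability at least $\varepsilon/2$.

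In either case, this last inequality, $2\sigma_k(w)\le\|w\|_1$ and (4) give
$$f_{k'}(w)\ge\tfrac\varepsilon2\|w\|_1\ge2r\sqrt n.$$
Let $J$ index the $\lfloor\zeta n\rfloor$ entries of $w$ of largest modulus. Then $\|\Pi_{H_J}w\|_\infty\le1/\sqrt{\zeta n}$. If $\zeta\le r^2$, we also have $\|w_J\|_1\le\sqrt{\zeta n}\le r\sqrt n$. By (2), $f_{k'}$ is positive on the open ball of radius $r$ around $\Pi_{H_J}w$. This proves (14).

#### 3.2.2 Bounding $E\Phi$

The deleted part of $w$ need not be small in Euclidean norm, so (14) does not directly bound $\Phi$. We use independence to remove its effect.

Assume $P_{err}(k)\ge e^{-\zeta n}$, with $\zeta<1/2$. The right side of (14) is then at least $e^{-2\zeta n}$. There are at most $e^{n\zeta\log(e/\zeta)}$ sets $J$. So for one fixed $J$, the event in (14) has probability at least $e^{-n\zeta(2+\log(e/\zeta))}$.

Let $Q$ be the orthogonal projection of $\mathbb R^m$ onto $A(H_J^\perp)$. Its rank is at most $\zeta n+1\le2\zeta n$. If $Aw=0$, then $A\Pi_{H_J}w$ lies in the range of $Q$. Hence the same lower bound holds for the probability of
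$$\mathcal E=\{\exists\,w'\in T\cap H_J:\ (I-Q)Aw'=0\}.$$

Condition on the restriction of $A$ to $H_J^\perp$. Then $Q$ is fixed, and the restrictions of $(I-Q)A$ and $QA$ to $H_J$ are independent. Condition also on the first of these, which determines $\mathcal E$. If $\mathcal E$ occurs, fix a corresponding $w'$. The conditional mean of $\|Aw'\|^2=\|QAw'\|^2$ is at most $2\zeta n$. Therefore
$$P\big(\Phi(A)\le2\sqrt{\zeta n}\big)\ge P(\mathcal E)/2.$$
The function $\Phi$ is 1-Lipschitz, so (F1) gives
$$E\Phi(A)\le\sqrt n\Big(2\sqrt\zeta+\sqrt{2\zeta\,(3+\log(e/\zeta))}\Big). \tag{15}$$
The expression in parentheses tends to 0 with $\zeta$, while $r$ stays fixed.

#### 3.2.3 Perturbing the matrix

Let $a_1=(1-\sqrt\alpha)/2$. Choose $\eta\le a_1/2$ with $\eta(1+162/a_1)<r$. Choose $\zeta$ so small that (14) holds and the right side of (15) is at most $\eta\sqrt n$. Let $\delta$ be given by Theorem 3 with $L=64/\zeta$. By that theorem and (F2), there is a set $\mathcal W$ of probability at least $1/2$ whose members satisfy the conclusion of Theorem 3 and have $s_m\ge a_1\sqrt n$.

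Take $A_0\in\mathcal W$, a matrix $\Delta$ with $\|\Delta\|_F\le\eta\sqrt\delta\,n/2$, and a subspace $U$ of dimension at most $\delta n/2$. At most $\delta n/4$ singular values of $\Delta$ exceed $\eta\sqrt n$. Thus
$$\Delta=\Delta_1+\Delta_2,\qquad\operatorname{rank}\Delta_1\le\delta n/4,\qquad\|\Delta_2\|\le\eta\sqrt n.$$
Let $W$ be the row space of $A_0+\Delta_2$, and set
$$W'=W+\operatorname{row}(\Delta_1)+U+H^\perp,\qquad V=W'\cap W^\perp.$$
Then $\dim V\le\delta n$. Let $w\in T$ be the vector that Theorem 3 provides for $A_0$ and $V$. Since $s_m(A_0+\Delta_2)\ge a_1\sqrt n/2$,
$$\|\Pi_{W'}w\|\le\|\Pi_Ww\|+\|\Pi_Vw\|\le\frac{\|(A_0+\Delta_2)w\|}{a_1\sqrt n/2}+\eta\le\frac{162\eta}{a_1}+\eta<r.$$
The vector $v=w-\Pi_{W'}w$ lies in $H$, so (12) puts it in $F_{k'}$. It is also orthogonal to $U$ and to every row of $A_0+\Delta$. Hence
$$\ker(A_0+\Delta)\cap U^\perp\cap F_{k'}\ne\emptyset. \tag{16}$$

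The next theorem records the outcome. The subspace $U$ represents additional equations chosen with full knowledge of $A$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $c=c(\alpha,\varepsilon)>0$ such that, for large $n$ and every $k$, the following holds in both the sectional and the strong case. If $P_{err}(k)\ge e^{-cn}$ and $k'=k+\lceil\varepsilon n\rceil$, then*
$$P\big(\exists\,U,\ \dim U\le cn:\ \ker A\cap U^\perp\cap F_{k'}=\emptyset\big)\le e^{-cn^2}.$$

*Proof.* Take $c=\min(\zeta,\eta^2\delta/8,(1-\alpha)/2)$. If $k'<n$, then by (16) every matrix in the event is at Frobenius distance at least $\eta\sqrt\delta\,n/2$ from $\mathcal W$, and (F1) applies. If $k'\ge n$, then $F_{k'}$ meets every nonzero subspace, so the event is empty. ∎

Nothing similar holds for the weak problem. If $\tilde x$ has support $S$ with $|S|\le m$, then appending the single row $\operatorname{sign}(\tilde x)^T$ gives recovery almost surely. Indeed, every null vector $w\neq0$ of the enlarged matrix satisfies $\|\tilde x+w\|_1\ge\|\tilde x\|_1+\|w_{S^c}\|_1>\|\tilde x\|_1$.

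### 3.3 Upper tail

Let $\varepsilon n\le k\le k_*-\varepsilon n$. Then $P_{cor}(k+\lceil\varepsilon n/2\rceil)>1/2$. So the conclusion of Theorem 4, applied with $\varepsilon/2$, is false, and its hypothesis must fail.

For a lower bound, consider the unit vector with equal positive entries on $\{1,\dots,k\}$ and zeros elsewhere. There $f_k=\sqrt k$, so by (2) the cap of radius $\sqrt\varepsilon$ around it lies in $F_k$. A uniform unit vector of $\ker A$ is uniform on $S^{n-1}$. Using (F3), we conclude that
$$(\sqrt\varepsilon/3)^n\le P_{err}(k)\le e^{-cn}. \tag{17}$$

### 3.4 High-dimensional geometry

It remains to show that the lower tail is no thinner than $e^{-Cn^2}$. One well-conditioned example suffices. Suppose that an $m\times n$ matrix $A_0$ satisfies
$$\|A_0\|\le1,\qquad\|A_0w\|\ge a_0\|w\|\quad\text{for all }w\in F_k. \tag{18}$$
Then the kernel of every matrix within operator distance $4\sqrt n$ of $5\sqrt nA_0/a_0$ avoids $F_k$. By (F4),
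$$P_{cor}(k)\ge\tfrac12\exp(-13n^2/a_0^2). \tag{19}$$

We also use the Kashin–Garnaev–Gluskin theorem [11, 14]. For an absolute constant $c_0>0$, a uniformly random subspace of codimension $j$ in $\mathbb R^N$ satisfies, with probability tending to 1 as $j\to\infty$,
$$\|v\|_1\ge c_0\sqrt{j/\log(eN/j)}\;\|v\|\quad\text{for all its vectors }v. \tag{20}$$

#### 3.4.1 The strong case

Let $k_{opt}(n)$ be the largest $k$ for which some $\lfloor\alpha n\rfloor\times n$ matrix recovers all $k$-sparse vectors. Its order of magnitude is studied in [17]. Put $\beta_{\max}=\liminf k_{opt}(n)/n$. For $\beta>\beta_{\max}$, the probability $P_{cor}(\lfloor\beta n\rfloor)$ is zero for infinitely many $n$.

Now let $0<\beta<\beta_1<\beta_2<\beta_{\max}$, and set
$$k=\lfloor\beta n\rfloor,\qquad k_1=\lceil\beta_1n\rceil,\qquad l=\lfloor(\beta_2-\beta_1)n\rfloor.$$
Some subspace of $\mathbb R^{n+l}$ of codimension at most $\alpha(n+l)$ avoids $F_{k_1+l}$. It contains no nonzero $l$-sparse vector, so deleting the last $l$ coordinates maps it injectively onto a subspace $K\subset\mathbb R^n$. The codimension of $K$ is at most $\alpha n-(1-\alpha)l$. If $w\in K$ comes from $\tilde w$, then
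$$\sigma_{k_1}(w)\ge\sigma_{k_1+l}(\tilde w)\ge\|\tilde w\|_1/2\ge\|w\|_1/2.$$
Also $\sigma_k(w)\ge\frac{n-k}{n-k_1}\sigma_{k_1}(w)\ge(1+\beta_1-\beta)\sigma_{k_1}(w)$. Therefore $f_k(w)\le-(\beta_1-\beta)\|w\|_1$ on $K$.

Intersect $K$ with a subspace of codimension $\lfloor(1-\alpha)l/2\rfloor$ satisfying (20). The result $K'$ has codimension at most $m$. On it, $f_k(w)\le-2a_0\sqrt n\|w\|$ for some constant $a_0\in(0,1/2)$.

If a unit vector of $F_k$ is at distance $d$ from $K'$, then (2) gives $0\le-2a_0(1-d)+d$, so $d\ge a_0$. Thus (18) holds for the matrix whose rows are an orthonormal basis of $K'^\perp$, padded with zero rows. So (19) applies.

#### 3.4.2 The sectional case

Here we put $\beta_{\max}=\alpha$, since recovery is impossible for $k>m$. Let $k=\lfloor\beta n\rfloor$ with $0<\beta<\alpha$, and put $\vartheta=\alpha-\beta$. Write $A=[A_1,A_2]$, where $A_1$ consists of the first $k$ columns. Let $Q$ now denote the projection onto the orthogonal complement of the range of $A_1$. Given $A_1$, the subspace $K=\ker(QA_2)$ is uniformly random of codimension $m-k$ in $\mathbb R^{n-k}$.

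*A lower bound on $P_{cor}$.* By (F4), applied to $5\sqrt n$ times a matrix with orthonormal columns, the least singular value of $A_1$ is at least $\sqrt n$ with probability at least $\frac12e^{-13n^2}$. Given such an $A_1$, with probability at least $1/2$ we have $\|A_2\|\le4\sqrt n$ and $K$ satisfies (20).

On this event, a nonzero null vector $(u,v)$ of $[A_1,tA_2]$, where $t>0$, has $v\in K\setminus\{0\}$ and $\|u\|_1\le4t\sqrt n\|v\|$. Take $t=c_1\sqrt{\vartheta/\log(e/\vartheta)}$ with a small absolute constant $c_1$. Then $\|u\|_1<\|v\|_1$, so $[A_1,tA_2]$ succeeds. Since $t\le1$, the density of $tA_2$ is at most $t^{-m(n-k)}$ times that of $A_2$. Hence
$$P_{cor}(k)\ge\tfrac14e^{-13n^2}\Big(\frac{c_1^2\,\vartheta}{\log(e/\vartheta)}\Big)^{m(n-k)/2}. \tag{21}$$

*An upper bound on $P_{cor}$.* Let $D>1/(1-\alpha)$ be an integer. Split the last $n-k$ coordinates into at most $1+\frac{n-k}{D(m-k)}$ blocks, each of size at most $D(m-k)$. A block $J$ supports a subspace of $K$ of dimension at least $|J|-(m-k)$. So $K$ contains $p=\lceil n-m-n/D\rceil$ orthonormal vectors $v_j$, each supported in one block. In particular $\|v_j\|_1\le\sqrt{D(m-k)}$.

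Given $A_1$ and $QA_2$, the vectors $A_2v_j$ are independent standard Gaussians in the range of $A_1$. Success forces each of them into the cross-polytope $\{A_1u:\|u\|_1\le\sqrt{D(m-k)}\}$. By Hadamard's inequality, its $k$-dimensional volume is at most $(2e\sqrt{D(m-k)}/k)^k$ times the product of the column norms of $A_1$. The Gaussian density is at most 1, and the $p$-th moment of a column norm is at most $(3n)^{p/2}$. Therefore
$$P_{cor}(k)\le\Big(\frac{12e^2D\,(m-k)\,n}{k^2}\Big)^{kp/2}. \tag{22}$$

We can now state the result for general vectors.

**Theorem 5** (Sectional and strong large deviations). *Let $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\alpha$ and $\varepsilon$, such that for large $n$ the following hold in both the sectional and the strong case.*

1. *If $\varepsilon n\le k\le k_*-\varepsilon n$, then $e^{-Cn}\le P_{err}(k)\le e^{-cn}$.*
2. *If $k\ge k_*+\varepsilon n$, then $P_{cor}(k)\le e^{-cn^2}$. The same bound holds for the probability that $A$ can be made successful by appending at most $cn$ rows.*
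3. *If $k\le(\beta_{\max}-\varepsilon)n$, then $P_{cor}(k)\ge e^{-Cn^2}$.*

*Moreover, in the sectional case, the lower and upper limits of $-n^{-2}\log P_{cor}(\lfloor\beta n\rfloor)$ as $n\to\infty$ are both*
$$\frac{\alpha(1-\alpha)}2\log\frac1{\alpha-\beta}+O\Big(\log\log\frac1{\alpha-\beta}\Big)\qquad\text{as }\beta\uparrow\alpha.$$

*Proof.* Part 1 is (17). Part 2 is Theorem 4 applied at $k_*$, together with monotonicity in $k$. Part 3 follows from Section 3.4.1, (21) and monotonicity. The last statement follows from (21) and (22), with $D=\lceil\log(1/\vartheta)\rceil$. ∎

By (3), the sectional success probability is $e^{-\Theta(n^2)}$ in particular for every $\beta\in(\beta_w,\alpha)$. This is the whole region in which Theorem 1 gives $e^{-\Theta(n)}$ for a single vector.

## 4 Phase transitions – nonnegative vectors

If $\tilde x$ is known to be nonnegative, one solves
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y,\quad x\ge0. \tag{23}$$
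Fixing the support now also fixes the signs, so the sectional problem coincides with the weak one treated in [23]. We therefore consider the strong problem. Let
$$F_k^+=\{w\ne0:\ w\text{ has at most }k\text{ negative entries and }\langle w,\mathbf 1\rangle\le0\}.$$
The convex hull of the columns of $A$ is the Gaussian polytope. We call it *$k$-neighborly* if every set of at most $k$ columns is the vertex set of a face that is a simplex.

**Theorem 6** (Null space criteria; see [9], [12, Chapter 7]). *The program (23) recovers every nonnegative $k$-sparse vector if and only if $\ker A\cap F_k^+=\emptyset$. The convex hull of the columns is $k$-neighborly if and only if $\ker A\cap\mathbf 1^\perp\cap F_k^+=\emptyset$.*

Define $P_{err}^+$, $P_{cor}^+$ and $k_*^+$ from $F_k^+$ as in Section 2, and let $P_{nb}(k)\ge P_{cor}^+(k)$ be the probability of $k$-neighborliness. By [8, 9], $\liminf k_*^+/n>0$.

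Some nonzero $w\in\ker A\cap\mathbf 1^\perp$ has at most $m+2$ nonzero entries, and one of $\pm w$ has at most $m/2+1$ negative entries. Hence
$$P_{cor}^+(k)=P_{nb}(k)=0\qquad\text{for }k\ge m/2+1. \tag{24}$$

### 4.1 The threshold lies strictly below $\alpha/2$

We check that there is room between $k_*^+$ and the limit (24). Fix $d\in(0,1-\alpha)$ and let $N=\lfloor m/(1-d)\rfloor$. The vectors of $\ker A\cap\mathbf 1^\perp$ supported on the first $N$ coordinates form a uniformly random subspace $K$ of $\mathbf 1^\perp\subset\mathbb R^N$, of dimension $(d+o(1))N$.

Let $z$ be uniform on the sphere of radius $\sqrt N$ in $K$. Given $z$, the subspace $K\cap z^\perp$ is uniform in $\{\mathbf 1,z\}^\perp$. Project the vector with entries $(1-z_i^2)/\sqrt2$ onto $\{\mathbf 1,z\}^\perp$, rescale it to length $\sqrt N$, and call the result $h$. Since $z$ is distributed as a centered and normalized Gaussian vector, the law of large numbers shows that these two operations move the vector by $o(\sqrt N)$ in probability.

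By rotation invariance, the projection of $h$ onto $K\cap z^\perp$, rescaled to length $\sqrt N$, equals $\sqrt{d'}h+\sqrt{1-d'}z'$. Here $d'\to d$ in probability, and $z'$ is conditionally uniform on the sphere of radius $\sqrt N$ in $\{\mathbf 1,z,h\}^\perp$. Adding $z$ gives a vector of $K$ whose empirical distribution converges in probability to the law of
$$g+\sqrt{d/2}\,(1-g^2)+\sqrt{1-d}\,g',$$
where $g,g'$ are independent standard normals.

Let $\phi$ be the normal density. Conditioning on $g$ and expanding in $\sqrt d$, we find that this variable is negative with probability
$$\frac12-\sqrt{d/2}\;E[\phi(g)(1-g^2)]+O(d)=\frac12-\frac{\sqrt d}{4\sqrt{2\pi}}+O(d).$$
Since $N/n\to\alpha/(1-d)$, a small fixed $d$ gives
$$\limsup k_*^+/n<\alpha/2. \tag{25}$$

## 5 Large deviations – nonnegative vectors

### 5.1 Lower tail – nonnegative vectors

Let $k'=k+\lceil\varepsilon n\rceil<n$, and define $T$ by (12) with $H=\mathbf 1^\perp$ and with $F_{k'}^+$ in place of $F_{k'}$. Sections 3.2.2 and 3.2.3 rely only on (13) and (14), so it suffices to verify these two.

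The set $T$ is invariant under coordinate permutations. For $w,w'\in T$ and a uniform permutation $\pi$, the variable $Y=\sqrt n\sum_iw_{\pi(i)}w_i'$ has mean zero. We use Maurey's martingale argument (see [16]), revealing the values $\pi(i)$ in order of decreasing $|w_i'|$. Exchanging $\pi(i)$ with a value not yet revealed changes $Y$ by at most
$$\sqrt n\cdot2\|w\|_\infty\cdot2|w_i'|\le8|w_i'|/\sqrt\zeta.$$
So the corresponding martingale increment lies, conditionally, in an interval of that length. Hoeffding's lemma gives (13).

For (14), the new difficulty is that a vector of $F_k^+$ may have many zero entries, which a small perturbation could make negative. We first make almost all of them positive.

Take $\gamma=\min(\varepsilon/8,\alpha/5,(1-\alpha)/5)$. Suppose that $\mathcal G$ holds and that $w\in\ker A\cap F_k^+$ is a unit vector. Let $I$ be as in (4). Choose $I'\supset I$ with $|I'|=\lceil m+\gamma n\rceil+1$, so that $|I'\setminus I|\le2\gamma n+3$.

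The vector that equals $1/\sqrt n$ off $I'$, is constant on $I'$, and sums to zero has norm at most $1/\sqrt\alpha$. Correcting it on $I'$ by (G2), we obtain
$$u\in\ker A\cap\mathbf 1^\perp,\qquad u_i=1/\sqrt n\ \ (i\notin I'),\qquad\|u\|\le C_1:=\frac5{a\sqrt\alpha}.$$
Put $t=a\sqrt\gamma/(10C_1)$ and $\tilde w=(w+tu)/2$. Then $A\tilde w=0$, $\|\tilde w\|\le1$ and $\langle\tilde w,\mathbf 1\rangle\le0$.

At most $\gamma n$ indices satisfy $t|u_i|>a/(10\sqrt n)$. Exclude these, the indices in $I'\setminus I$, and those with $w_i<0$. By (4) and $t\le a/10$, every remaining entry satisfies $\tilde w_i\ge t/(2\sqrt n)$. At most $k+3\gamma n+3$ indices have been excluded.

Let $\zeta\le\min(\gamma,t^2/64)$, and let $J$ index the $\lfloor\zeta n\rfloor$ entries of $\tilde w$ of largest modulus. The vector $w'=\Pi_{H_J}\tilde w$ is obtained by setting these entries to zero and subtracting from the others their mean. Thus $\|w'\|_\infty\le2/\sqrt{\zeta n}$. Since $\langle\tilde w,\mathbf 1\rangle\le0$, the subtracted mean is at most
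$$\|\tilde w_J\|_1/(n-|J|)\le2\sqrt{\zeta/n}\le t/(4\sqrt n).$$
So all but $k+4\gamma n+3$ entries of $w'$ are at least $t/(4\sqrt n)$.

Set $r=t\sqrt\gamma/4$, which does not depend on $\zeta$. Any $v\in H$ with $\|v-w'\|<r$ has at most $k+5\gamma n+3\le k'<n$ nonpositive entries, and therefore lies in $F_{k'}^+$. Hence $w'\in T$, and (14) holds. Consequently **Theorem 4 holds for the sets $F_k^+$.**

### 5.2 Upper tail – nonnegative vectors

Let $\varepsilon n\le k\le k_*^+-\varepsilon n$. As in Section 3.3, Theorem 4 gives $P_{err}^+(k)\le e^{-cn}$.

For the other direction, take a unit vector of $\mathbf 1^\perp$ with $\lfloor k/2\rfloor$ equal negative entries and all other entries equal and positive. The positive entries are at least $\sqrt{\varepsilon/(3n)}$. A perturbation of norm at most $\varepsilon/3$ makes at most $\varepsilon n/3$ of them negative. So the cap of that radius in $\mathbf 1^\perp$ lies in $F_k^+$. A uniform unit vector of $\ker A\cap\mathbf 1^\perp$ is uniform on the sphere of $\mathbf 1^\perp$, and (F3) gives
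$$(\varepsilon/9)^n\le1-P_{nb}(k)\le P_{err}^+(k)\le e^{-cn}. \tag{26}$$

### 5.3 High-dimensional geometry – nonnegative vectors

Let $k=\lfloor\beta n\rfloor$ with $0<\beta<\alpha/2$. The moment curve gives $k$-neighborly polytopes [9, 12], but (18) requires a constant $a_0$ independent of $n$. We therefore use moments only inside blocks of bounded length and then mix the blocks, in the spirit of generalized concatenated codes [2].

Choose an integer $D$, and $\gamma$ as in Section 2.1, with $2\beta+1/D+2\gamma\le\alpha$. For $w\in\mathbb R^d$ with $d\le D$, put $M_j(w)=\sum_{i=1}^di^jw_i$ for $0\le j<d$. The map $w\mapsto M(w)$ is invertible. If $w$ has at most $s$ negative entries, call the indices $j\le2s$ the *head* and the others the *tail*.

If the head of $M(w)$ vanishes, then $w=0$. This is clear when the tail is empty. Otherwise $\sum_iw_i\prod_{l:\,w_l<0}(i-l)^2=0$, so $w$ has no positive entry, and then $M_0(w)=0$ gives $w=0$. By compactness there is $C_D\ge1$ such that
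$$\|w\|+\|M(w)\|\le C_D\|M(w)_{head}\|$$
for all $d\le D$, all $s\le d$, and all $w\in\mathbb R^d$ with at most $s$ negative entries.

Put $\chi=a/(8C_D)$ and $Bw=(\chi^jM_j(w))_{j<d}$. Then
$$\|(Bw)_{tail}\|\le\frac a8\|(Bw)_{head}\|,\qquad\|w\|\le C_D\chi^{-D}\|(Bw)_{head}\|. \tag{27}$$

Split $\{1,\dots,n\}$ into $\lceil n/D\rceil$ blocks of length at most $D$, and let $B$ act on each block. Its operator norm is bounded independently of $n$. For $w\in F_k^+$, define the head in each block from the number of negative entries in that block. Summing squares shows that (27) holds for the whole vector. The head has at most $2k+\lceil n/D\rceil\le m-\gamma n$ indices.

Fix an $m\times n$ matrix $G$ belonging to $\mathcal G$. By (G1) and (27),
$$\|GBw\|\ge a\sqrt n\|(Bw)_{head}\|-4\sqrt n\|(Bw)_{tail}\|\ge\frac{a\chi^D}{2C_D}\sqrt n\,\|w\|.$$
So $A_0=GB/(4\sqrt n\|B\|)$ satisfies (18) for $F_k^+$ with a constant $a_0>0$, and (19) applies. This completes the nonnegative case.

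**Theorem 7** (Nonnegative vectors and Gaussian polytopes). *We have $0<\liminf k_*^+/n\le\limsup k_*^+/n<\alpha/2$. For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\alpha$ and $\varepsilon$, such that the following hold for large $n$.*

1. *If $\varepsilon n\le k\le k_*^+-\varepsilon n$, then $e^{-Cn}\le1-P_{nb}(k)\le P_{err}^+(k)\le e^{-cn}$.*
2. *If $k_*^++\varepsilon n\le k\le(\alpha/2-\varepsilon)n$, then*
$$e^{-Cn^2}\le P_{cor}^+(k)\le P_{nb}(k)\le e^{-cn^2}.$$
*The upper bound holds for all $k\ge k_*^++\varepsilon n$, even if $cn$ rows depending on $A$ may be appended.*

3. *If $k\ge m/2+1$, then $P_{cor}^+(k)=P_{nb}(k)=0$.*

*Proof.* The bounds on $k_*^+$ are those of Section 4 and (25). Part 1 is (26), and part 3 is (24). The lower bound in part 2 comes from Section 5.3. For the upper bound, apply Theorem 4 at $k_*^+$, as Section 5.1 allows. Take $U$ to be spanned by $\mathbf 1$ and the appended rows, and halve $c$ to make room for $\mathbf 1$. ∎

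## 6 Conclusion

The symmetry between the two tails found in [23] does not extend to uniform recovery. Below a sectional or strong threshold, one bad null vector causes failure, and it can be produced at a cost exponential in $n$. Above the threshold, the null space typically contains bad vectors in every subspace of small linear codimension. Removing all of them costs a factor exponential in $n^2$. In particular, by a union bound, choosing the best of $e^{o(n^2)}$ Gaussian matrices does not improve these thresholds at first order.

We have determined the speeds of both tails and one endpoint asymptotic of the rate. We have not shown that $n^{-2}\log P_{cor}$ converges, and our constants close to the threshold are far from explicit rate functions. For signed strong recovery, we have not decided whether $\beta_{\max}$ exceeds the Gaussian threshold. Finally, Theorem 7 leaves open the exact speed at the endpoint $k=\lfloor m/2\rfloor$, where the Gaussian polytope is required to be fully neighborly.
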